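# The size of brother-connected trees in dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brother-connected trees (BCTs) are subgraphs that give preconditioners without fill-in for Min Cost Flow problems. For every fixed $h\ge2$, we determine asymptotically how many arcs a BCT of depth at most $h$ is guaranteed to keep in a connected simple network with $n$ nodes and $m$ arcs. For $m$ up to the Turán number $t_h(n)$, arbitrary chordal subgraphs guarantee only $O(\sqrt n)$ more arcs; this strengthens a theorem of Gishboliner and Sudakov. For $m>t_h(n)$, the guarantee is $(h+1)n/2+(h-1)\sqrt{m-n^2/4}+o(n)$. The results concern the number of arcs, not their weights.

**Key words:** Min Cost Flow problems, brother-connected trees, chordal subgraphs, Turán numbers.

## 1. Introduction

An Interior Point method for the Min Cost Flow problem
$$\min\{cx : Ex=b,\ 0\le x\le u\}$$
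spends most of its time on linear systems with matrix $E\Theta E^T$, where $E$ is the incidence matrix of a network $G=(N,A)$ and $\Theta$ is a positive diagonal matrix. These systems can be preconditioned by keeping only the arcs of a subgraph. Frangioni and Gentile [5] introduced brother-connected trees (BCTs) for this purpose. Like spanning trees, they cause no fill-in, but they may have many more arcs: up to $2n-3$ at depth two.

This extra room is not always available, since a bipartite network contains no BCT other than a tree. Our aim is to find how many arcs a BCT of given depth is *guaranteed* to keep, and which depth is needed to match the guarantee offered by all subgraphs without fill-in, i.e., by chordal subgraphs.

Orientations and parallel arcs do not affect fill-in, so we take $G$ simple and undirected. Let $f_h(n,m)$ be the largest integer such that every connected network with $n$ nodes and $m$ arcs has a spanning BCT of depth at most $h$ with at least $f_h(n,m)$ arcs. Let $t_k(n)$ be the number of arcs of the Turán graph, the balanced complete $k$-partite graph on $n$ nodes. Bipartite networks show that $f_h(n,m)=n-1$ for $n-1\le m\le t_2(n)$.

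For fixed $h\ge2$, we settle all the other values of $m$ asymptotically. If $2\le k<h$ and $t_k(n)<m\le t_{k+1}(n)$, then
$$f_h(n,m)=\Big(k-\frac1k\Big)n+\sqrt{\frac{2(k+1)}k\,\big(m-t_k(n)\big)}+O(\sqrt n),\tag{1}$$
and the error is $O(\log n)$ when $m-t_k(n)=\Omega(n^2)$. If $m>t_h(n)$, then
$$f_h(n,m)=\frac{h+1}2\,n+(h-1)\sqrt{m-n^2/4}+o(n).\tag{2}$$

Formula (1) is the one known for arbitrary chordal subgraphs [7], so in its range the restriction to BCTs costs almost nothing in the worst case. Formula (2) shows that depth two, the case implemented in [5], guarantees about $3n/2$ arcs as soon as $m>n^2/4$. However, it guarantees $(2-o(1))n$ arcs only for almost complete networks. Depth three does so already at $m=t_3(n)\approx n^2/3$.

Section 2 recalls BCTs, and Section 3 reviews earlier work and gives the extremal networks. Section 4 introduces the subgraphs from which our BCTs are assembled. Sections 5 and 6 prove (1) and (2), and Section 7 concludes.

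## 2. Brother-connected trees

We write $\Gamma(v)$ for the set of neighbours of $v$, $\omega(v)$ for the size of a largest clique containing $v$, and $e(R)$ for the number of arcs inside a node set $R$. A $j$-clique has $j$ nodes. All implicit constants depend only on $k$ or $h$, and $n$ is assumed large.

**Definition 2.1** ([5]). A single node is a BCT of depth 0. For $h\ge1$, a graph is a *BCT of depth at most $h$ with root $r$* if it has a spanning tree $T$, rooted at $r$, with the following property. Each component left after removing the arcs of $T$ is either a single node, or a BCT of depth at most $h-1$ whose nodes have the same father in $T$.

Two operations follow at once from the definition.

- *Cone.* Joining a new node $z$ to all the nodes of some disjoint BCTs of depth at most $h-1$ gives a BCT of depth at most $h$ with root $z$.
- *Attachment.* Given two disjoint BCTs of depth at most $h$, with $h\ge1$, an arc from any node of the first to the root of the second gives a BCT of depth at most $h$.

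The graphs obtained from single nodes by cones and disjoint unions are called *trivially perfect*. They are interval graphs, since a cone amounts to adding an interval that covers all the others. A graph is *chordal* if its nodes can be ordered so that the later neighbours of each node form a clique.

**Lemma 2.2.** *A chordal subgraph of $G$ has at most $\sum_v(\omega(v)-1)$ arcs. A BCT of depth at most $h$ in $G$ is chordal and has at most $\sum_v\min\{h,\omega(v)-1\}$ arcs.*

*Proof:* For the first statement, count each arc at its earlier end. In a BCT, order the nodes by decreasing distance from the root in $T$, and order each component of brothers recursively. The later neighbours of a nonroot node are its father and, by induction, a clique of at most $h-1$ of its brothers. Together they form a clique of at most $h$ nodes. □

## 3. Extremal results for chordal subgraphs

Erdős and Laskar [4] asked how large a chordal subgraph is forced by $n$ and $m$. Erdős, Gyárfás, Ordman and Zalcstein [3] found the answer $3n/2-1$ for even $n$ and $m=n^2/4+1$. They also studied the question for interval and threshold subgraphs.

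The chordal problem was solved asymptotically by Gishboliner and Sudakov [7]. For $m>t_k(n)$, put
$$a=m-t_k(n),\qquad \beta=\frac{k+1}{2k},\qquad g=\Big(k-\frac1k\Big)n+2\sqrt{\beta a}.$$
They proved that the answer is $g+O(\sqrt n)$ for $m\le t_{k+1}(n)$, and found it exactly for $m\le t_3(n)+1$.

Their induction uses subgraphs made of all the arcs touching a clique, and these need not be BCTs. For instance, take a triangle and add, for each side, a node adjacent to its two ends. The result is 2-connected and has no node adjacent to all the others, whereas the root of a 2-connected BCT is such a node. We therefore use a different argument. It also improves the error term of [7] when $k\ge3$ and $a\gg n^{3/2}\log n$.

Let $\tau_k(x)=(1-1/k)x^2/2$, so that $\tau_k(n)-k/8\le t_k(n)\le\tau_k(n)$. Besides Turán's theorem, we use three known results.

**(A) Supersaturation** [9, 8]. There is $c_k>0$ such that a graph with $r$ nodes and $\tau_k(r)+\xi$ arcs, $\xi>0$, has at least $c_k\xi r^{k-1}$ cliques of size $k+1$. (The usual form gives $\frac{r^{k+1}}{(k+1)!}\prod_{i=1}^k(1-i/t)$ cliques for $(1-1/t)r^2/2$ arcs and real $t\ge k$. The last factor equals $2k\xi/r^2$.)

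**(B) Stability** [6]. A graph with $n$ nodes, $t_k(n)-s$ arcs and no $(k+1)$-clique has a $k$-partite subgraph with at least $t_k(n)-2s$ arcs.

**(C) Removal lemma** (see [2]). For fixed $j$, if a graph with $n$ nodes has $o(n^j)$ cliques of size $j$, they can all be destroyed by deleting $o(n^2)$ arcs.

The next two examples give the upper bounds. In each it suffices to build a connected network with at least $m$ arcs, because surplus arcs outside a spanning tree can be deleted. The first is the construction of [7].

**Example 3.1.** Let $k\ge2$, $t_k(n)<m\le t_{k+1}(n)$ and $\rho=\lceil\sqrt{(a+k/8)/\beta}\,\rceil$, so that $g=(k-1/k)n+2\beta\rho+O(1)$.

If $(k+1)\rho\le n$, take the $k$-partite Turán graph on $n-\rho$ nodes. Let $W$ consist of all but $\rho$ nodes of a smallest part. Add $\rho$ mutually nonadjacent nodes, joined to all the old nodes outside $W$. The number of arcs is at least
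$$\tau_k(n-\rho)-\frac k8+\rho\Big(n-\frac{n-\rho}k\Big)=\tau_k(n)+\beta\rho^2-\frac k8\ge m.$$
We have $\omega\le k+1$ everywhere and $\omega\le k$ on $W$. By Lemma 2.2, every chordal subgraph has at most $kn-|W|=g+O(1)$ arcs.

If $(k+1)\rho>n$, then $g\ge kn-O(1)$, and the $(k+1)$-partite Turán graph gives the same bound. □

**Example 3.2.** Let $m>t_2(n)$, $h\ge2$ and $y=\lfloor n/2-\sqrt{m-n^2/4}\rfloor-1$. If $y\ge1$, take two independent sets $W,W'$ of size $y$ and a clique on the other nodes. Join $W'$ completely to $W$ and to the clique. With $s=n/2-y$, this network has $n^2/4+s(s-1)\ge m$ arcs.

Since $\omega=2$ on $W$, Lemma 2.2 bounds its BCTs of depth at most $h$ by $hn-(h-1)y$ arcs. Hence
$$f_h(n,m)\le\frac{h+1}2\,n+(h-1)\sqrt{m-n^2/4}+O(1).\tag{3}$$
If $y\le0$, then (3) follows from $f_h(n,m)\le hn$. □

## 4. Book-based subgraphs

### 4.1. Packings of books

**Definition 4.1.** A *book* consists of a nonempty clique, its *spine*, and a possibly empty set of further nodes, its *pages*, each joined to the whole spine. A *packing of height $H$* is a family of node-disjoint books in $G$ whose spines have at most $H$ nodes each.

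Given a packing, $X$ denotes the set of all spine nodes. The *level* $\ell(v)$ of a page is the size of its spine, and all other nodes have level 0. The *value* of the packing is $\nu=\sum_v\ell(v)$.

A packing is trivially perfect and has at least $\nu$ arcs. A book with $j$ spine nodes is obtained by $j$ cones, taken in any order. It is therefore a BCT of depth at most $j$, and any spine node can serve as its root.

**Lemma 4.2.** *Let $G$ be connected. Let $S_0$ be a BCT of depth at most $H$ on some of its nodes, with $e_0$ arcs. Consider a packing of height $H$ disjoint from $S_0$, and suppose that $n_0$ nodes belong to neither. Then $G$ has a spanning BCT of depth at most $H$ with at least $e_0+\nu+n_0-H|X|$ arcs.*

*Proof:* Grow $S_0$ by attachments. Choose an arc $uv$ with $u$ in the current BCT and $v$ outside it. If $v$ is in no book, attach it to $u$. If $v$ is a spine node, attach its whole book, rooted at $v$. If $v$ is a page, remove it from its book, attach it to $u$, and attach the rest of the book to $v$ through a spine node. Repeat until the BCT is spanning. Each book loses at most $H$ arcs, and there are at most $|X|$ books. □

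When only a packing is given, we take as $S_0$ one of its books, or a single node if it has none. This gives at least $\nu+n_0-H|X|-1$ arcs.

### 4.2. Improving a packing

Fix a packing of height $H$. For $z\in X$, let $\pi(z)$ be the number of pages in the book of $z$, and put $\pi(z)=0$ for $z\notin X$. Writing $\pi(K)=\sum_{z\in K}\pi(z)$, we have $\pi(N)=\nu\le Hn$.

For a clique $K$ with $1\le|K|\le H$, let
$$P(K)=\{v\notin X:\ K\subseteq\Gamma(v),\ \ell(v)<|K|\}.$$
Let $\Lambda$ be the smallest number, at least 1, such that all these cliques satisfy
$$|P(K)|\le\Lambda+\pi(K).\tag{4}$$
In the following procedure, these quantities refer to the current packing.

```
Procedure Books(G, H)
begin
  start with the empty packing;
  while Λ ≥ 2H² do
    choose K attaining equality in (4), and let P = P(K);
    remove the nodes of K and P from their books;
    discard the books whose spine has become empty;
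    add the book with spine K and pages P;
end.
```

**Lemma 4.3.** *Each iteration increases $\nu$ by at least $\Lambda/2$ and $|X|$ by at most $H$. Moreover, for any packing, any $1\le j\le H$ and any set $R$ of $r$ nodes, at most $(H+1)\Lambda nr^{j-1}$ of the $(j+1)$-cliques in $R$ contain a node $v\notin X$ with $\ell(v)<j$.*

*Proof:* Each node of $P(K)$ gains at least one level. The nodes of $K$ lose at most $H^2$ levels in all. Any other page loses one level for each node of $K$ in its spine, for a total of at most $\pi(K)$. The gain is thus at least $\Lambda-H^2\ge\Lambda/2$. Only nodes of $K$ enter $X$.

Each clique in the second statement has the form $K\cup\{v\}$ with $K\subseteq R$, $|K|=j$ and $v\in P(K)$. A node lies in at most $r^{j-1}$ such sets $K$. By (4), the number of cliques is at most $\Lambda r^j+Hnr^{j-1}$. □

## 5. Finding large brother-connected trees

In this section $k\ge2$, $G$ has $t_k(n)+a$ arcs with $a\ge1$, and $\tau=\tau_k$. The three lemmas do not require $G$ to be connected.

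### 5.1. Networks with many cliques

We first bound $\Lambda$ from below in terms of the distance between $\nu$ and $g$.

**Lemma 5.1.** *Consider a packing of height $H=k+1$ and a family of $p_0\ge0$ disjoint $H$-cliques of $G$. Put $\gamma'=g-\nu-H|X|-H^2p_0$. For a constant $C=C(k)$ and some integer $p\ge p_0$,*
$$p\gamma'+\big(\sqrt a-\sqrt\beta\,p\big)^2\le C\Lambda n.\tag{5}$$
*If the given family is maximal, then also*
$$p_0\gamma'\le C(\Lambda p_0+n).\tag{6}$$

*Proof:* Define $\ell^*(v)=H$ if $v$ lies in $X$ or in one of the given cliques, and $\ell^*(v)=\ell(v)$ otherwise. The sum $\nu^*=\sum_v\ell^*(v)$ satisfies $g-\nu^*\ge\gamma'$.

Call an $H$-clique *full* if $\ell^*\ge k$ on all its nodes. Extend the given family to a maximal family $Q_1,\dots,Q_p$ of disjoint full cliques. Let $B$ be their union, $R=N\setminus B$ and $r=|R|=n-Hp$.

Every $H$-clique in $R$ contains a node outside $X$ of level less than $k$. By Lemma 4.3 there are $O(\Lambda nr^{k-1})$ such cliques, so (A) gives
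$$\xi:=e(R)-\tau(r)\le O(\Lambda n).$$
If the given family is maximal, then $p=p_0$, and $\xi\le0$ by Turán's theorem.

If $|\Gamma(v)\cap Q_i|>\ell^*(v)$, then $v\in P(K)$ for $K=\Gamma(v)\cap Q_i$. Apply (4) to the nonempty subsets of each $Q_i$. Since the $Q_i$ are disjoint,
$$\delta:=\sum_{i=1}^p\sum_{v\in N}\big(|\Gamma(v)\cap Q_i|-\ell^*(v)\big)^+\le H2^H(\Lambda p+Hn).$$
Consequently,
$$\begin{aligned}
m&=e(R)+\sum_{v\in R}|\Gamma(v)\cap B|+\frac12\sum_{v\in B}|\Gamma(v)\cap B|\\
&\le\tau(r)+\xi+\delta+p\nu^*-\frac p2\sum_{v\in B}\ell^*(v)\\
&\le\tau(r)+\xi+\delta+p\nu^*-\frac{kHp^2}2.
\end{aligned}$$
On the other hand, $m\ge\tau(n)+a-k/8$, and direct expansion gives
$$\tau(n)-\tau(r)+\frac{kHp^2}2=\Big(k-\frac1k\Big)np+\beta p^2.$$
Combining these relations and using the definition of $g$, we obtain
$$p(g-\nu^*)+\big(\sqrt a-\sqrt\beta\,p\big)^2\le\xi+\delta+k/8.$$
Both (5) and (6) follow. □

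**Lemma 5.2.** *The procedure Books$(G,k+1)$ visits a packing for which $g-\nu$ and $|X|$ are both at most $O((n^2/a)\log n)$. If $G$ has at least $\sqrt n$ disjoint $(k+1)$-cliques, it also visits one for which both are at most $O(\sqrt n)$.*

*Proof:* Let $H=k+1$ and $\gamma=g-\nu$, and note that $\gamma\le g=O(n)$. Take $t=\lceil C_1(n^2/a)\ln n\rceil$ for the first statement and $t=\lceil\sqrt n\rceil$ for the second. Here $C_1$ and $C_2$ (below) are large constants, while $c$ denotes positive constants independent of them.

During the first $t$ iterations, $|X|\le Ht$. Suppose for a contradiction that $\gamma>C_2t$ for every packing visited in that period. For these packings, $H|X|\le\gamma/4$.

For the first statement, use (5) with $p_0=0$, so that $\gamma'\ge\gamma/2$. If $\sqrt\beta\,p\ge\sqrt a/2$, the first term of (5) is at least $c\gamma\sqrt a$. Otherwise the second is at least $a/4$. Since $\sqrt a\le n$ and $\gamma=O(n)$, in both cases
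$$\Lambda\ge c\gamma a/n^2.$$
For large $C_2$ this is at least $2H^2$, so the procedure continues. By Lemma 4.3, each iteration multiplies $\gamma$ by at most $1-ca/(2n^2)$. For large $C_1$ we get $\gamma<1$ after $t$ iterations, a contradiction.

For the second statement, fix a maximal family of $p^*\ge\sqrt n$ disjoint $H$-cliques. Apply Lemma 5.1 to
$$p_0=\min\{p^*,\lfloor\gamma/(4H^2)\rfloor\}$$
of them, so that again $\gamma'\ge\gamma/2$. If $p_0=p^*$, then (6) gives $\gamma\le2C(\Lambda+\sqrt n)$, whence $\Lambda\ge\gamma/(4C)$ for large $C_2$. Otherwise we use (5), with $p\ge p_0\ge\gamma/(8H^2)$. In both cases
$$\Lambda\ge c\gamma^2/n.$$
For large $C_2$ the procedure continues, and each iteration increases $1/\gamma$ by at least $c/(2n)$. After $t$ iterations $\gamma\le2\sqrt n/c$, again a contradiction for large $C_2$. □

### 5.2. Networks close to the Turán graph

Disjoint books may be insufficient when cliques are few. In a Turán graph with one extra arc, every $(k+1)$-clique uses that arc, so several books must share it. We arrange this by means of cones.

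**Lemma 5.3.** *There is $\varepsilon=\varepsilon(k)>0$ with the following property. Let $\sqrt n\le q\le\varepsilon n$, and suppose that all $(k+1)$-cliques of $G$ can be destroyed by deleting at most $qn$ arcs. Then $G$ contains a trivially perfect BCT $S_0$ of depth at most $k$, with $e_0$ arcs, and a packing of height $k-1$ disjoint from it, such that $|X|=O(\log n)$ and*
$$e_0+\nu\ge(k-1/k)n-O(\sqrt{qn}).\tag{7}$$
*If some set of at most $q$ nodes meets all $(k+1)$-cliques, they can be chosen with*
$$e_0+\nu\ge g-O(q).\tag{8}$$

*Proof:* We classify the nodes, describe two constructions, and then show that one of them is large enough.

*Classification.* By (B), there is a partition $V_1,\dots,V_k$ with at least $t_k(n)-2qn$ arcs between different parts. The number of pairs in different parts is
$$\tau(n)-\frac12\sum_i(|V_i|-n/k)^2\le t_k(n).$$
Hence $|V_i|=n/k+O(\sqrt{qn})$, and at most $2qn$ of these pairs are *missing*, i.e., nonadjacent.

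Put $\eta=1/(8k)$ and $\zeta=\eta/(2k^2)$. Call a node *typical* if it lies in at most $\zeta n$ missing pairs. Let $U_i$ be the set of typical nodes of $V_i$, and let $U=\bigcup_iU_i$. Only $O(q)$ nodes are not typical. For small $\varepsilon$ we have $q\le\zeta n$, $|N\setminus U|\le\zeta n$ and $|U_i|\ge(1/k-\zeta)n$.

Give *class $i$* to the nodes of $U_i$, and classify each node outside $U$ as follows.

- It is *thin* if its degree is less than $(1-1/k-\eta)n$.
- Otherwise, it is *broad* if it has at least $\eta n$ neighbours in every $U_i$.
- Otherwise, it receives one class $i$ such that it has fewer than $\eta n$ neighbours in $U_i$.

Every node of class $i$ has at most $3\eta n$ non-neighbours in $U\setminus U_i$. Thus two nodes of class $i$ have at least $(1/k-\zeta-6\eta)n\ge\eta n$ common neighbours in each $U_j$ with $j\ne i$. Call an arc *inner* if its ends have the same class.

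*Constructions.* We use the following covering step. Let $P\subseteq U_i$, and let $Z_j\subseteq U_j$ be sets of size at least $\eta n$, for $j$ in a set $J$ of indices different from $i$. Then there are $O(\log n)$ disjoint cliques, each consisting of one node from every $Z_j$, such that each node of $P$ is adjacent to the whole of one of them. They can be chosen to avoid any $O(\log n)$ nodes already in use.

Indeed, choose an unused node of each $Z_j$, independently and uniformly. There are at least $\eta n/2$ choices in each set. For $v\in P$, the probability that $v$ and the chosen nodes fail to form a clique is at most $\binom k2\,2\zeta/\eta\le1/2$. Some choice therefore covers half of the uncovered nodes of $P$, and we repeat.

We use these cliques as spines, assign each covered node to one of them as a page, and discard from the pages the $O(\log n)$ nodes used in spines or as apexes of cones. If $J$ is empty, the nodes of $P$ are simply left isolated.

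(a) Let $z$ be broad. For each $i$, cover $\Gamma(z)\cap U_i$ with spines in $\Gamma(z)$, taken from the other $k-1$ classes. Let $S_0$ be the cone at $z$ over these books. Put
$$\Phi(z)=|\Gamma(z)\cap U|.$$

(b) Let $xx'$ be an inner arc of class $i$. For each $j\ne i$, cover $\Gamma(x)\cap\Gamma(x')\cap U_j$ with spines in $\Gamma(x)\cap\Gamma(x')$, taken from the $k-2$ classes other than $i$ and $j$. Form the cone at $x'$ over the result. Also cover $\Gamma(x)\cap U_i$ with spines in $\Gamma(x)$, taken from the other $k-1$ classes. Let $S_0$ be the cone at $x$ over all these graphs. Put
$$\Phi(x,x')=|\Gamma(x)\cap U_i|+|\Gamma(x)\cap\Gamma(x')\cap(U\setminus U_i)|.$$

In either case $S_0$ has depth at most $k$. Form the packing by covering the remaining nodes of each $U_i$ with spines from the other $k-1$ classes. A covered node has $k$ arcs if it is in $S_0$, and $k-1$ otherwise. If $\Phi$ is the largest value available in (a) and (b), we can thus achieve
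$$e_0+\nu\ge(k-1)n+\Phi-O(q).\tag{9}$$

*Counting.* Delete the thin nodes, leaving $n'=n-O(q)$ nodes. Since $t_k(s)-t_k(s-1)\ge(1-1/k)(s-1)$ and $n'\ge(1-\eta)n$, at least $t_k(n')+a$ arcs remain.

Take a maximum matching in the graph of inner arcs, and let $\mu$ be its size. Let $p$ be $\mu$ plus the number of broad nodes, so that $p=\mu+O(q)$. We have $p\ge1$, since otherwise the remaining graph would be $k$-partite. In particular, $\Phi$ is defined.

Suppose first that $\mu\le\sqrt{qn}$. We form $p$ disjoint groups of $k+1$ nodes, which need not be cliques. To each broad node, add one unmatched node of every class. To each matching arc, add one unmatched node of every other class. There are enough nodes when $\varepsilon$ is small. The remaining set $R$ has $r=n'-(k+1)p$ nodes, and its classes $R_1,\dots,R_k$ are independent sets.

We claim that each group sends at most $(k-1)r+\Phi+O(q)$ arcs to $R$.

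In the group of a broad node $z$, the added nodes send at most $\sum_j(r-|R_j|)=(k-1)r$ arcs, and $z$ sends at most $\Phi(z)+O(q)$.

In the group of a matching arc $xx'$ of class $i$, the added nodes send at most $(k-2)r+|R_i|$ arcs. One end, say $x'$, has at most one neighbour in $R_i$, since otherwise the matching could be enlarged. Hence $x$ and $x'$ together send at most $r-|R_i|+\Phi(x,x')+O(q)$ arcs. This proves the claim.

There are $O(p^2)$ arcs among the nodes of the groups, so
$$t_k(n')+a\le\tau(r)+p\big((k-1)n+\Phi+O(q)\big)+O(p^2).$$
Also, $t_k(n')-\tau(r)\ge(k-1/k)n'p-O(p^2)$. Dividing by $p$ and using $a/p+\beta p\ge2\sqrt{\beta a}$, we get
$$(k-1)n+\Phi\ge(k-1/k)n+a/p-O(p+q)\ge g-O(\mu+q).\tag{10}$$
Together with (9), this proves (7) in the present case.

Suppose next that $\mu>\sqrt{qn}$. For small $\varepsilon$, at least half of the matching arcs have two typical ends. By averaging, the ends of one such arc lie in at most $8\sqrt{qn}$ missing pairs. For this arc, $\Phi(x,x')\ge(1-1/k)n-O(\sqrt{qn})$, and (9) again gives (7).

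Finally, let a set $B$ of at most $q$ nodes meet all $(k+1)$-cliques. Every inner arc extends to such a clique using $k-1$ typical nodes outside $B$. To see this, choose one common neighbour of its ends from each other class in turn. There are at least $\eta n$ candidates, of which $B$ and each earlier choice exclude at most $\zeta n$ each. Hence $B$ meets every inner arc, so $\mu\le q\le\sqrt{qn}$. Now (9) and (10) give (8). □

We can now prove (1).

**Theorem 5.4.** *Fix $2\le k<h$, and let $t_k(n)<m\le t_{k+1}(n)$. Then*
$$g-O\Big(\min\Big\{\sqrt n,\ \frac{n^2}a\log n\Big\}\Big)\le f_h(n,m)\le g+O(1).$$
*The same bounds hold for the number of arcs guaranteed by trivially perfect, by interval, or by chordal subgraphs, whether or not the networks are required to be connected.*

*Proof:* All the upper bounds follow from Example 3.1.

Lemma 5.2 gives a packing with error $O((n^2/a)\log n)$. For the error $O(\sqrt n)$, take a maximal family of disjoint $(k+1)$-cliques. If it has at least $\sqrt n$ members, use Lemma 5.2 again. Otherwise its union has at most $q=(k+1)\sqrt n$ nodes and meets all $(k+1)$-cliques. At most $qn$ arcs touch this union, so (8) applies.

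All the subgraphs obtained are trivially perfect, and hence interval and chordal. If $G$ is connected, Lemma 4.2 turns them into spanning BCTs of depth at most $k+1$. The loss of $O(|X|+1)$ arcs is within the stated error. □

## 6. Trees of limited depth

When $m>t_h(n)$, large cliques can absorb many arcs that a BCT of depth $h$ cannot use. The next lemma bounds this effect. Its proof removes maximum cliques one after another, as in the classical proof of Turán's theorem. Adak and Chandran [1] also keep track of $\omega(v)$ during such a removal, to obtain a different inequality.

**Lemma 6.1.** *Let $h\ge2$, and consider a graph with $n$ nodes and $m'$ arcs. Let $\lambda:N\to\{1,\dots,h\}$ satisfy $\omega(v)\le\lambda(v)+1$ whenever $\lambda(v)<h$. Then at least one of the following holds:*

*(i) $\sum_v\lambda(v)\ge(h+1)n/2+(h-1)\sqrt{(m'-n^2/4)^+}$;*

*(ii) $m'\le\tau_h(n)$, and some set of at most $(h+1)\sqrt{2h(\tau_h(n)-m')}$ nodes meets all $(h+1)$-cliques.*

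*Proof:* Partition the nodes into cliques $Q_1,Q_2,\dots$, each of maximum size among the nodes not yet used. Let their sizes be $q_1\ge q_2\ge\cdots$. Let $W=\{v:\lambda(v)<h\}$ and $w=|W|$. For $l\ge1$, put
$$u_l=|\{i:q_i\ge l\}|,\qquad w_l=|\{v\in W:\lambda(v)+1<l\}|.$$
Then $\sum_lu_l=n$, $0\le w_l\le w$, and $w_l=w$ for $l>h$. Put $x=\sum_{l>h}u_l$, and define $y$ by
$$(h-1)y=\sum_v(h-\lambda(v))=w+\sum_{l\le h}w_l.$$
Since $\lambda\ge1$, we have $y\le w$, with equality when $h=2$.

A node $v\in Q_j$ has at least one non-neighbour in each $Q_i$ with $i<j$. If $v\in W$, it has at least $1+(q_i-\lambda(v)-1)^+$. This positive part vanishes for $i\ge j$, because then $q_i\le q_j\le\lambda(v)+1$. The number of nonadjacent pairs is therefore at least
$$\sum_j(j-1)q_j+\sum_{v\in W}\sum_i(q_i-\lambda(v)-1)^+=\sum_l\binom{u_l}2+\sum_lu_lw_l.$$
Adding $n/2$ and dropping the terms $u_l^2/2$ with $l>h$, we obtain
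$$\frac{n^2}2-m'\ge\sum_{l\le h}\Big(\frac{u_l^2}2+u_lw_l\Big)+xw.\tag{11}$$

Suppose that $w\ge n/h$. The right side of (11) is at least
$$\frac{(n-x)^2}{2h}+\frac{xn}h=\frac{n^2+x^2}{2h},$$
so $x^2\le2h(\tau_h(n)-m')$. The cliques $Q_i$ of size greater than $h$ cover at most $(h+1)x$ nodes, and the other nodes contain no $(h+1)$-clique. This is (ii).

Suppose instead that $w<n/h$. For each $l$,
$$\frac{u_l^2}2+u_lw_l\ge u_lw-\frac{(w-w_l)^2}2\ge u_lw-\frac{w(w-w_l)}2.$$
Substituting in (11) gives
$$\begin{aligned}
\frac{n^2}2-m'&\ge nw-\frac w2\big((h+1)w-(h-1)y\big)\\
&=y(n-y)+(w-y)\Big(n-y-\frac{h+1}2w\Big).
\end{aligned}$$
The last product is zero for $h=2$. For $h\ge3$ it is nonnegative, since $y\le w<n/h$ and $(h+3)/(2h)\le1$. Hence $(n/2-y)^2\ge m'-n^2/4$. As $y<n/2$ and $\sum_v\lambda(v)=hn-(h-1)y$, we obtain (i). □

**Theorem 6.2.** *Fix $h\ge2$. Uniformly for $t_h(n)<m\le\binom n2$,*
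$$f_h(n,m)=\frac{h+1}2\,n+(h-1)\sqrt{m-n^2/4}+o(n).$$

*Proof:* The upper bound is (3). For the lower bound, let $G$ be connected, and stop Books$(G,h)$ at the first packing with $\Lambda<\sqrt n$. Since $\nu\le hn$, Lemma 4.3 gives $|X|=O(\sqrt n)$.

Put $\lambda(v)=h$ on $X$, and $\lambda(v)=\max\{1,\ell(v)\}$ elsewhere. By Lemma 4.2, $G$ has a spanning BCT of depth at most $h$ with at least $\sum_v\lambda(v)-O(\sqrt n)$ arcs.

For $2\le j\le h$, let $W_j=\{v:\lambda(v)<j\}$. By Lemma 4.3, only $O(n^{j+1/2})$ cliques of size $j+1$ meet $W_j$. They can be destroyed by deleting $o(n^2)$ arcs. Indeed, apply (C) to the $(j+1)$-partite graph whose parts are a copy of $W_j$ and $j$ copies of $N$, with adjacency between parts inherited from $G$. Then delete from $G$ each arc of which a copy was deleted.

Doing this for every $j$ leaves a graph with $m'=m-o(n^2)$ arcs that satisfies the hypothesis of Lemma 6.1. If (i) holds, we are done.

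If (ii) holds, the set in (ii) has $o(n)$ nodes, because $m'\ge t_h(n)-o(n^2)$. Thus all $(h+1)$-cliques of $G$ can be destroyed by deleting $o(n^2)$ arcs. Apply (7) with $k=h$ and $q=o(n)$, followed by Lemma 4.2. This gives a spanning BCT of depth at most $h$ with at least $(h-1/h)n-o(n)$ arcs.

In this case Turán's theorem also gives $m\le\tau_h(n)+o(n^2)$. It remains to check that
$$\frac{h+1}2+\frac{h-1}2\sqrt{1-\frac2h}\le h-\frac1h.$$
This is an equality for $h=2$. For $h\ge3$, it follows from $\sqrt{1-2/h}\le1-1/h$. □

The depth $k+1$ used in Theorem 5.4 cannot be reduced.

**Corollary 6.3.** *Fix $k\ge2$, and let $t_k(n)<m\le t_{k+1}(n)$. Then $f_{k+1}(n,m)-f_k(n,m)$ is at least $(\sqrt3-1)\sqrt a-O(\sqrt n)$ for $k=2$, and is $\Omega(n)$ for $k\ge3$.*

*Proof:* For $k=2$, compare Theorem 5.4 with (3).

For $k\ge3$, let $s=n/2-\sqrt{m-n^2/4}$, so that (3) gives $f_k(n,m)\le kn-2s+O(1)$. We have $s(n-s)=n^2/2-m\ge n^2/(2k)-a$. Since $a\le\beta n^2$,
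$$kn-2s\le\Big(k-\frac1k\Big)n+\frac{2a}n-\frac{2s^2}n\le g-\frac{2s^2}n.$$
Finally, $m\le t_{k+1}(n)$ implies $s\ge n/(2k+2)$, and Theorem 5.4 completes the proof. □

## 7. Conclusion

For every fixed depth $h$, we have determined asymptotically the number of arcs that a BCT is guaranteed to keep. Up to $t_h(n)$ arcs, BCTs match the worst-case guarantee of all chordal subgraphs within $O(\sqrt n)$. Beyond that point, the asymptotically worst networks concentrate their arcs around a clique and leave a set of nodes in no triangle. Theorem 5.4 also gives, for each fixed $k\ge2$, the asymptotic answer to the interval subgraph problem of [3].

Two questions remain open. The first is whether the errors in (1) and (2) are $O(1)$, as they are in the upper bounds. The second is how these results extend to the weights $\Theta$ of an Interior Point method, since a count of arcs alone gives no bound on the condition number of the preconditioned system.
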